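# Nearly minimal Lagrange multipliers from the selection technique with nonincreasing stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored gradient method with selection technique of Yao, Postolache and Zhu approximates the projection of an anchor onto the solution set of a multiple-sets split feasibility problem. We ask which Lagrange multipliers of this projection are produced by weighted sums of the selected residuals. For nonincreasing stepsizes and regular anchor weights such as $1/(n+1)$, an $\ell_1$-type norm of these sums is asymptotically at most $4/(4-\lambda)$ times the least norm of a multiplier, where $\lambda$ is the relaxation parameter. This holds for any finite number of closed convex sets, and the factor is best possible for every $\lambda\in(0,4)$. For the original nonmonotone stepsize with two families and $\lambda=2$, no such factor exists. For one family of half-spaces and weights $1/(n+1)$, the sums approach the set of least multipliers at rate $O(1/n)$ once $\lambda$ is below a positive threshold that depends only on the normals.

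**Keywords:** multiple-sets split feasibility problem; selection technique; Halpern iteration; Lagrange multiplier; basis pursuit

**Mathematics Subject Classifications:** 47J25; 65K05; 90C25; 41A65

## 1. Introduction

The split feasibility problem [1] and its multiple-sets version [2] model inverse problems with constraints on both the unknown and its image. Let $A\colon H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$ be closed and convex. One seeks a point of
$$\Omega=\Big\{x\in\bigcap_{i=1}^sC_i:\ Ax\in\bigcap_{j=1}^tQ_j\Big\},$$
which we assume nonempty. Yao, Postolache and Zhu [3] use the proximity function $\frac12r^2$, where
$$r(x)=\Big(\max_i d(x,C_i)^2+\max_j d(Ax,Q_j)^2\Big)^{1/2}. \tag{1}$$
Their Algorithm 3.2 selects a farthest set in each family, takes a gradient step with relaxation parameter in $(0,4)$, and averages the result with an anchor $u$, following Halpern [4]. Its target is $z=P_\Omega u$. We assume $u\notin\Omega$ throughout.

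A *Lagrange multiplier* for $z$ is a vector $m=(p_1,\dots,p_s,q_1,\dots,q_t)\in H_1^s\times H_2^t$ such that
$$u-z=\sum_ip_i+A^*\sum_jq_j,\qquad p_i\in N_{C_i}(z),\quad q_j\in N_{Q_j}(Az), \tag{2}$$
where $N$ denotes the normal cone. The set $M$ of multipliers can be empty, and redundant constraints can make it unbounded. The norm that matches (1) is
$$|m|=\Big(\big(\textstyle\sum_i\|p_i\|\big)^2+\big(\sum_j\|q_j\|\big)^2\Big)^{1/2}.$$
Put $B=\inf_{m\in M}|m|\in(0,\infty]$ and $M^*=\{m\in M:|m|=B\}$. The number $B$ measures sensitivity: by Lemma 2.1 below, relaxing the constraints to $r\le\varepsilon$ lowers the least value of $\frac12\|x-u\|^2$ by at most $B\varepsilon$. For one family of hyperplanes, finding a point of $M^*$ is the basis pursuit problem.

The method of [3] discards each residual after using it. Our question is: *do these residuals add up to a multiplier, and does the selection rule make that multiplier small?* We obtain the following answers for suitably weighted sums $m_n$.

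- Under the usual conditions on the parameters, every weak cluster point of $\{m_n\}$ is a multiplier (Theorem 3.1).
- For nonincreasing stepsizes and regular anchor weights, $\limsup|m_n|\le 4B/(4-\lambda)$ (Theorem 3.2). Six hyperplanes in $\mathbb R^4$ show that the factor is sharp for each $\lambda\in(0,4)$ (Theorem 3.3). The condition on the stepsizes cannot be dropped (Example 3.1).
- For one family of half-spaces and weights $1/(n+1)$, every sufficiently small *fixed* $\lambda$ gives $d(m_n,M^*)=O(1/n)$. The threshold depends only on the normals (Theorem 3.4).

The closest earlier work concerns linear problems. For hyperplanes through the origin, $\lambda=2$, weights $1/(n+1)$ and initial point $u$, the method is the relaxed greedy algorithm of Barron, Cohen, Dahmen and DeVore [5]. They bound its approximation error by $B/\sqrt n$, and our basic estimate (7) is of the same kind as theirs. Here the object of study is the size of the coefficients. The rescaled stagewise method of [6] controls that size through a radius supplied in advance. Exact $\ell_1$ minimization at a finite parameter value is known for the linearized Bregman method [7], with a threshold that scales with the data. Chou, Chung and Lu [8] obtained $\ell_1$ minimizers from integrate-and-fire networks, whose dynamics resemble (8) below, under a nondegeneracy condition on the matrix. Theorem 3.4 needs neither a scale nor nondegeneracy.

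For general convex problems, dual solutions are commonly recovered by averaging subgradients [9,10], a procedure related to conditional gradient methods [11]. With a constant stepsize, the estimates of [10] have an additive error involving a bound on the subgradients. Rates for anchored projection methods under Hölder error bounds appear in [12], and a greedy method for row-sparse representations of minimum-norm solutions of linear systems appears in [13]. We assume no error bound or constraint qualification in Theorems 3.1 and 3.2. To our knowledge, the sharp factor and the uniform threshold are new even for the greedy algorithm of [5] and its damped versions.

## 2. Preliminaries

For $m=(p,q)\in H_1^s\times H_2^t$ define
$$Km=\sum_ip_i+A^*\sum_jq_j,\qquad \Delta(m)=\sum_i\sup_{c\in C_i}\langle p_i,c-z\rangle+\sum_j\sup_{c\in Q_j}\langle q_j,c-Az\rangle .$$
The function $\Delta$ is nonnegative, sublinear and weakly lower semicontinuous. Condition (2) says that $Km=u-z$ and $\Delta(m)=0$. We write $a_+=\max\{a,0\}$.

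**Lemma 2.1.** (i) *If $B<\infty$, then $\langle u-z,x-z\rangle\le B\,r(x)$ for all $x\in H_1$.*

(ii) *In all cases, for every bounded set $D$ and every $\varepsilon>0$ there is $L$ such that $\langle u-z,x-z\rangle\le\varepsilon+L\,r(x)$ on $D$.*

*Proof.* For $m\in M$ we have $\langle p_i,x-z\rangle\le\langle p_i,x-P_{C_i}x\rangle\le\|p_i\|\,d(x,C_i)$, and likewise for $q_j$. Summation and the Cauchy–Schwarz inequality give (i).

If (ii) fails, there are $y_k\in D$ with $\langle u-z,y_k-z\rangle>\varepsilon+k\,r(y_k)$. Then $r(y_k)\to0$. Since $r$ is convex and continuous, a weak cluster point $y$ lies in $\Omega$. It satisfies $\langle u-z,y-z\rangle\ge\varepsilon$, contrary to $z=P_\Omega u$. ∎

**Lemma 2.2** (see [14]). *Let $c_n\ge0$ and $c_{n+1}\le(1-\alpha_n)c_n+\alpha_n\sigma_n$, where $\sigma_n\ge0$, $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Then $\limsup c_n\le\limsup\sigma_n$.*

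**Lemma 2.3** (Hoffman [15], applied in the span of the $g_i$). *Given vectors $g_1,\dots,g_s$, there is $L_0\ge1$ such that every nonempty set $P=\{x:\langle g_i,x\rangle\le\beta_i\text{ for all }i\}$ satisfies $d(x,P)\le L_0\max_i(\langle g_i,x\rangle-\beta_i)_+$ for all $x$.*

The boundedness assertion of the next lemma is a version of the perceptron cycling theorem [16]. We also need the summability assertion. The idea of a Lyapunov function that is flat across finitely many hyperplanes comes from work on the Skorokhod problem [17].

**Lemma 2.4.** *Let $\mathcal G$ be a finite set of vectors of norm at most $2$ in a Hilbert space, not all zero. There is $\Gamma>0$, depending only on $\mathcal G$, with the following property. If $\eta>0$ and*
$$Y_{n+1}=Y_n+\sum_{h\in\mathcal G}c_{n,h}h,\qquad c_{n,h}\ge0,\qquad c_{n,h}\langle h,Y_n\rangle\le0,\qquad\|Y_{n+1}-Y_n\|\le\eta,$$
*then $\{Y_n\}$ is bounded and $\sum_n\sum_hc_{n,h}\big(|\langle h,Y_n\rangle|-\Gamma\eta\big)_+<\infty$.*

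*Proof.* By scaling, take $\eta=1$. Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal G$, including $\{0\}$. Let $\sigma>0$ be the least value of $d(h,E)$ for $E\in\mathcal E$ and $h\in\mathcal G\setminus E$. Define
$$R_0=0,\qquad R_{k+1}^2=R_k^2+\frac{4(R_k+2)^2}{\sigma^2},\qquad V(Y)=\max_{E\in\mathcal E}\big\{d(Y,E)^2+R_{\dim E}^2\big\}.$$
Then $V(Y)\ge\|Y\|^2$. Put $\Gamma=2(R_{\dim\operatorname{span}\mathcal G}+1)$.

Let $E$ attain the maximum at $Y_{n+1}$, and put $k=\dim E$ and $\nu=Y_{n+1}-P_EY_{n+1}$. Comparing $E$ with $\{0\}$ gives $\|P_EY_{n+1}\|\le R_k$. Hence
$$|\langle h,\nu\rangle-\langle h,Y_n\rangle|\le2(R_k+1)\le\Gamma\qquad(h\in\mathcal G). \tag{3}$$
If $h\in E$, then $\langle h,\nu\rangle=0$. If $h\notin E$, then
$$d(Y_{n+1},E+\mathbb Rh)^2=\|\nu\|^2-\frac{\langle h,\nu\rangle^2}{d(h,E)^2},$$
so comparing $E$ with $E+\mathbb Rh$ gives $|\langle h,\nu\rangle|\ge2(R_k+2)$.

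Now suppose $\langle h,Y_n\rangle\le0$. These two cases and (3) show that $\langle h,\nu\rangle\le0$. A second use of (3) gives $\langle h,\nu\rangle\le-(|\langle h,Y_n\rangle|-\Gamma)_+$. By convexity of $d(\cdot,E)^2$,
$$V(Y_{n+1})-V(Y_n)\le2\langle\nu,Y_{n+1}-Y_n\rangle\le-2\sum_hc_{n,h}\big(|\langle h,Y_n\rangle|-\Gamma\big)_+ .$$
Summing over $n$ proves both assertions. ∎

## 3. Main results

We add one line of bookkeeping to the anchored method and leave the stepsize free.

**Algorithm 3.1.** Take $x_1\in H_1$, $m_0=0$, $\alpha_0=1$, and $\alpha_n\in(0,1)$, $\lambda_n\in(0,4)$ for $n\ge1$. Given $x_n$, let $i_n$ maximize $d(x_n,C_i)$ and let $j_n$ maximize $d(Ax_n,Q_j)$, with ties broken arbitrarily. Put
$$a_n=x_n-P_{C_{i_n}}x_n,\qquad b_n=Ax_n-P_{Q_{j_n}}Ax_n,\qquad d_n=a_n+A^*b_n,\qquad r_n=r(x_n).$$
Let $e_n\in H_1^s\times H_2^t$ have entries $p_{i_n}=a_n$, $q_{j_n}=b_n$ and zeros elsewhere, so that $Ke_n=d_n$ and $|e_n|=r_n$. Choose $\tau_n>0$ with
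$$\tau_n\|d_n\|^2\le\tfrac12\lambda_nr_n^2, \tag{4}$$
and set
$$u_n=x_n-\tau_nd_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\qquad m_n=(1-\alpha_{n-1})m_{n-1}+\tau_ne_n .$$
The iteration continues at feasible points, since they need not equal $z$.

**Remark 3.1.** Put $\theta_n=r_n^2/\|d_n\|^2$, with $\theta_n=1$ if $d_n=0$. Then $\theta_n\ge1/(1+\|A\|^2)$. Two rules that satisfy (4) without knowledge of $\|A\|$ are
$$\text{(S1)}\quad\tau_n=\tfrac12\lambda_n\theta_n,\qquad\qquad\text{(S2)}\quad\tau_n=\tfrac12\lambda_n\min_{k\le n}\theta_k .$$
The stepsize in [3] is (S1) with $\|A^*b_n\|^2$ in place of $\|b_n\|^2$ in the numerator. It is at least $\lambda_n/4$, and it satisfies (4) when $\|A\|\le1$. Some such restriction is needed in the passage from (13) to (15) of [3]: for $C_1=\mathbb R$, $Q_1=\{0\}$, $A=2$ and $\lambda_n=2$, that stepsize gives $u_n=-3x_n$. If all $Q_j=H_2$, all three rules give $\tau_n=\lambda_n/2$.

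We use the following conditions.

- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $\sup\lambda_n<4$ and $\alpha_{n-1}/\tau_n\to0$.
- **(C3)** $\tau_{n+1}\le\tau_n$ and $1/\alpha_n\le1+1/\alpha_{n-1}$ for all $n\ge1$.

All three hold for (S2) with constant $\lambda_n$ and $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$. They also hold for (S2) with $\lambda_n=n^{-1/2}$ and $\alpha_n=1/(n+1)$.

**Theorem 3.1.** *Under (C1) and (C2), $x_n\to z$, $Km_n\to u-z$ and $\Delta(m_n)\to0$. Consequently every weak cluster point of $\{m_n\}$ lies in $M$, and $\liminf|m_n|\ge B$.*

*Proof.* Put $\kappa_n=4/(4-\lambda_n)$. The suprema in $\Delta(e_n)$ are attained at the two selected projections, so
$$\langle d_n,x_n-z\rangle=r_n^2+\Delta(e_n).$$
With (4), this gives
$$\|u_n-z\|^2\le\|x_n-z\|^2-\frac{2\tau_n}{\kappa_n}r_n^2-2\tau_n\Delta(e_n). \tag{5}$$
In particular, $\|x_n-z\|\le\max\{\|x_1-z\|,\|u-z\|\}$ by induction. The definitions also give, by induction,
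$$u_n+Km_n-u=\prod_{k=1}^{n-1}(1-\alpha_k)\,(x_1-u). \tag{6}$$

For $n\ge2$, write $\alpha=\alpha_{n-1}$ and square the identity $(1-\alpha)(u_{n-1}-z)=(x_n-z)-\alpha(u-z)$. Combining the result with (5), we get
$$\|u_n-z\|^2+2\tau_n\Delta(e_n)\le(1-\alpha)^2\|u_{n-1}-z\|^2+2\alpha\langle u-z,x_n-z\rangle-\frac{2\tau_n}{\kappa_n}r_n^2. \tag{7}$$

Let $G_n=\|u_n-z\|^2+2\Delta(m_n)$, which is finite by sublinearity of $\Delta$. Fix $\varepsilon>0$ and apply Lemma 2.1(ii) to $\{x_n\}$. Since $2\alpha Lr_n-2\tau_nr_n^2/\kappa_n\le\kappa_nL^2\alpha^2/(2\tau_n)$, inequality (7) yields
$$G_n\le(1-\alpha)G_{n-1}+\alpha\Big(2\varepsilon+\frac{\kappa_nL^2\alpha}{2\tau_n}\Big).$$
By (C2) and Lemma 2.2, $\limsup G_n\le2\varepsilon$. Hence $u_n\to z$, $x_n\to z$ and $\Delta(m_n)\to0$. By (6), $Km_n\to u-z$.

The remaining assertions follow from the weak lower semicontinuity of $\Delta$ and $|\cdot|$, because every bounded subsequence of $\{m_n\}$ has a weak cluster point. ∎

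Theorem 3.1 gives no upper bound on $|m_n|$. We obtain one by combining $|m_n|$ and the primal error in a single Lyapunov function.

**Theorem 3.2.** *Assume (C1)–(C3) and put $\lambda=\limsup\lambda_n$. If $M=\emptyset$, then $|m_n|\to\infty$. Otherwise the following statements hold.*

(i) *We have $\|u_n-z\|^2=O(\alpha_{n-1}/\tau_n)$ and*
$$B\le\liminf_{n\to\infty}|m_n|\le\limsup_{n\to\infty}|m_n|\le\frac{4}{4-\lambda}\,B .$$

(ii) *If $x_1=u$ and $\lambda_n\equiv\lambda$, then for every $n\ge1$,*
$$|m_n|+\frac{\tau_n}{2B\alpha_{n-1}}\|u_n-z\|^2\le\frac4{4-\lambda}\,B .$$

(iii) *If $\lambda=0$, then $d(m_n,M^*)\to0$ in norm.*

*Proof.* The case $M=\emptyset$ and the lower bound in (i) follow from Theorem 3.1. Let $B<\infty$ and write $\alpha=\alpha_{n-1}$. We have
$$2\alpha Br_n-\frac{2\tau_n}{\kappa_n}r_n^2\le\frac{2\alpha B}{\tau_n}\big(\alpha\kappa_nB-\tau_nr_n\big),$$
because the right side minus the left side equals $2(\alpha\kappa_nB-\tau_nr_n)^2/(\kappa_n\tau_n)$. Insert Lemma 2.1(i) and this inequality into (7), and multiply by $\tau_n/(2B\alpha)$. The result is
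$$\tau_nr_n+\frac{\tau_n}{2B\alpha}\|u_n-z\|^2\le\frac{\tau_n(1-\alpha)^2}{2B\alpha}\|u_{n-1}-z\|^2+\alpha\kappa_nB .$$
By (C3), $\tau_n(1-\alpha)/\alpha\le\tau_{n-1}/\alpha_{n-2}$. Also $|m_n|\le(1-\alpha)|m_{n-1}|+\tau_nr_n$. Thus the left side $\Phi_n$ of the inequality in (ii) satisfies
$$\Phi_n\le(1-\alpha_{n-1})\Phi_{n-1}+\alpha_{n-1}\kappa_nB\qquad(n\ge2).$$
Lemma 2.2 now proves (i). If $x_1=u$, then (7) also holds for $n=1$, with $\alpha=1$ and any $u_0$. Hence $\Phi_1\le\kappa_1B$, and induction proves (ii).

If $\lambda=0$, then $|m_n|\to B$. Every subsequence has a further subsequence that converges weakly to some $m\in M$ and along which the norms of all $s+t$ components converge. Each limit is at least the norm of the corresponding component of $m$. A strict inequality would give $|m|<B$, which is impossible. So every component converges strongly and $m\in M^*$. This proves (iii). ∎

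From now on $\alpha_n=1/(n+1)$. With $S_n=n(x_n-z)$, the algorithm reads
$$S_{n+1}=S_n-n\tau_nd_n+(u-z),\qquad nm_n=\sum_{k=1}^nk\tau_ke_k. \tag{8}$$
We speak of the *standard case* when, in addition, all $Q_j=H_2$, $\lambda_n\equiv\lambda\in(0,4)$ and $\tau_n\equiv\mu:=\lambda/2$. This is the iteration of [3, Algorithm 3.2] for one family, and it satisfies (C1)–(C3).

**Theorem 3.3.** *Let $\lambda\in(0,4)$ and $1<c<4/(4-\lambda)$. There are six hyperplanes through the origin of $\mathbb R^4$ and an anchor $u$ such that, in the standard case with $x_1=u$ and any tie-breaking, $B<\infty$ and $\liminf|m_n|\ge cB$.*

*Proof.* We make the iterates zigzag between nearly parallel hyperplanes. The zigzag inflates the distances to those hyperplanes and hides a pair that carries a smaller multiplier.

Write $\mathbb R^4=\mathbb R^2\times\mathbb R\times\mathbb R$. Put $\gamma_1=(1,0)$, $\gamma_2=(2c,1)$, $\gamma_3=(c,0)$ and $k_l=(1-\varepsilon^2\|\gamma_l\|^2)^{1/2}$, where $\varepsilon>0$ is small. Take the unit normals
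$$g_1^\pm=(\varepsilon\gamma_1,\pm k_1,0),\qquad g_2^\pm=(\varepsilon\gamma_2,\pm k_2,0),\qquad g_3^\pm=(\varepsilon\gamma_3,0,\pm k_3),$$
and the anchor $u=(\varepsilon\gamma_1,0,0)$. Then $\Omega=\{0\}$ and $u=(g_3^++g_3^-)/(2c)$, so $B\le1/c$.

The vector $w=(\varepsilon^{-1}(1,-2c),0,0)$ satisfies $\langle u,w\rangle=\langle g_1^\pm,w\rangle=1$ and $\langle g_2^\pm,w\rangle=0$. If the third pair is never selected, then $|m_n|\ge\langle Km_n,w\rangle\to1\ge cB$. It remains to show that this pair is never selected.

Consider a state $S=(\varepsilon v,\varepsilon^2y,0)$, where $v=(v',v'')$. Its distance to each hyperplane of the third pair is $\varepsilon^2c|v'|$. Its largest distance to the other four is $\varepsilon^2\rho$, where
$$\rho=\max_{l=1,2}\big(|\langle\gamma_l,v\rangle|+k_l|y|\big).$$
If $\rho>c|v'|$, then by (8) the next state has the same form, with
$$v_{\rm new}=v+\gamma_1-\mu\varepsilon^2\rho\,\zeta\gamma_l,\qquad|y_{\rm new}|=\big||y|-\mu k_l\rho\big|. \tag{9}$$
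Here $l$ attains the maximum, and $\zeta\in\{-1,1\}$ satisfies $\zeta\langle\gamma_l,v\rangle\ge0$.

Define the norm $\phi(v)=\max_{l=1,2}|\langle\gamma_l,v\rangle|\ge|v'|$ and the ratio $\omega=|y|/\phi(v)$. The map $F(\omega)=|\omega-\mu(1+\omega)|$ has Lipschitz constant $|1-\mu|<1$ and fixed point $\omega^*=\mu/(2-\mu)$. Since $1+\omega^*=4/(4-\lambda)$, we can fix $\delta>0$ with $1+\omega^*-\delta>c$.

*An invariant region.* Let $U$ be the set of states with
$$v'\ge\Lambda,\qquad v''\le0,\qquad|\omega-\omega^*|\le\delta .$$
In the following estimates the implied constants depend only on $\mu$, $c$ and $\delta$. On $U$ we have $\rho=(1+\omega+O(\varepsilon^2))\phi(v)$. For small $\varepsilon$ this exceeds $cv'$, so the third pair is not selected and (9) applies. It gives
$$\phi(v_{\rm new})=\big(1+O(\varepsilon^2+\Lambda^{-1})\big)\phi(v),\qquad\omega_{\rm new}=F(\omega)+O(\varepsilon^2+\Lambda^{-1}).$$
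Fix $\Lambda$ so large that $|\omega_{\rm new}-\omega^*|\le\delta$ for all small $\varepsilon$.

The selected $l$ satisfies $|\langle\gamma_l,v\rangle|\ge\rho-|y|\ge\phi(v)/2$, so $\rho=O(|\langle\gamma_l,v\rangle|)$. There are two cases.

- If $\zeta=1$, then $v''$ does not increase and $0\le\langle\gamma_l,v\rangle\le2cv'$. Hence $v'_{\rm new}\ge(1-O(\varepsilon^2))v'+1\ge\Lambda$ for small $\varepsilon$.
- If $\zeta=-1$, then $l=2$, $v'$ increases and $|\langle\gamma_2,v\rangle|\le|v''|$. Hence $v''_{\rm new}\le v''+O(\varepsilon^2)|v''|\le0$.

Thus $U$ is invariant for all small $\varepsilon$.

*Entry into the region.* The initial state is $v=\gamma_1$, $y=0$. With $\varepsilon=0$, recursion (9) gives $v_n=n\gamma_1$. The choices $l=2$, $\zeta=1$ and the condition $\rho>cv'$ are then all determined by strict inequalities. Moreover $\omega_{n+1}=\frac n{n+1}F(\omega_n)$, so
$$|\omega_{n+1}-\omega^*|\le|1-\mu|\,|\omega_n-\omega^*|+\frac{\omega^*}{n+1}.$$
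Hence there is $n_0>\Lambda$ with $|\omega_{n_0}-\omega^*|<\delta$. By continuity, for small $\varepsilon>0$ the first $n_0$ steps make the same choices of $l$ and $\zeta$. They keep $v''\le0$, and $S_{n_0}\in U$. The third pair is therefore never selected. ∎

The next example shows that the first half of (C3) cannot be omitted when both families are present.

**Example 3.1.** Take $H_1=H_2=\mathbb R^3$, $A=I$, $\lambda_n\equiv2$ and rule (S1), which here is the stepsize of [3]. For an integer $N\ge2$ put $L=2N+\frac32$ and
$$\gamma_1=(0,1),\qquad\gamma_2=\frac1L(1,1),\qquad\gamma_3=\frac2{NL}(1,-1),\qquad k_l=(1-\|\gamma_l\|^2)^{1/2}.$$
Let $C_l=\{x:\langle(\gamma_l,k_l),x\rangle\le0\}$ and $Q_l=\{x:\langle(\gamma_l,-k_l),x\rangle\le0\}$ for $l=1,2,3$. Let $x_1=u=(1,1,0)$. Since $u=\frac L2(\gamma_2,k_2)+\frac L2(\gamma_2,-k_2)$, we have $z=0$ and $B\le L/\sqrt2$.

On the plane $\mathbb R^2\times\{0\}$, both families select the index $l$ that maximizes $\langle\gamma_l,x_n\rangle$, provided that the maximum is positive and attained only once. The gradient step is then the projection onto the line $\gamma_l^\perp$ in this plane. By (8), the sequence $S_n$ is
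$$(1,1)\xrightarrow{1}(2,1)\xrightarrow{1}\cdots\xrightarrow{1}(2N+1,1)\xrightarrow{2}(N+1,1-N)\xrightarrow{3}(2,2)\xrightarrow{1}(3,1)\xrightarrow{1}\cdots,$$
where each arrow shows the selected index and no ties occur. The eventual period is $2N+1$. Once per period, $n\tau_ne_n$ has the entries $\frac{N^2L}4(\gamma_3,\pm k_3)$. Therefore
$$\liminf_{n\to\infty}|m_n|\ge\frac{N^2}{4N+2}\cdot\frac L{\sqrt2}\ge\frac N5\,B,$$
and $N$ is arbitrary. With rule (S2), Theorem 3.2 gives $|m_n|\le2B$ for all $n$.

By Theorem 3.3, no fixed $\lambda$ yields least multipliers for all linear systems. Once the normals are fixed, however, a single $\lambda$ works for all the remaining data.

**Theorem 3.4.** *In the standard case, let $C_i=\{x:\langle g_i,x\rangle\le\beta_i\}$ with $\|g_i\|=1$.*

(i) *For every $\lambda\in(0,4)$, $\|x_n-z\|=O(1/n)$.*

(ii) *There is $\lambda_0>0$, depending only on $g_1,\dots,g_s$, such that $\lambda\le\lambda_0$ implies*
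$$d(m_n,M^*)=O(1/n)$$
*for all consistent right-hand sides $\beta_i$, all $u\notin\Omega$, all $x_1$ and any tie-breaking.*

*The constants in $O(1/n)$ may depend on all the data.*

*Proof.* Put $v=u-z$, and let $I$ be the set of constraints active at $z$. By polyhedrality and linear programming duality,
$$B=\min\Big\{\sum_{i\in I}\pi_i:\ \pi\ge0,\ \sum_{i\in I}\pi_ig_i=v\Big\}=\max_{w\in W_I}\langle v,w\rangle,$$
where $W_I=\{w\in\operatorname{span}\{g_i\}_{i\in I}:\langle g_i,w\rangle\le1\text{ for }i\in I\}$. This polyhedron contains no line, so the maximum is attained at a vertex $w$. Put $T=\{i\in I:\langle g_i,w\rangle=1\}$. By complementary slackness, $M^*$ consists of the vectors with entries $p_i=\pi_ig_i$ and $q_j=0$, where
$$\pi\ge0,\qquad\pi_i=0\ \ (i\notin T),\qquad\sum_i\pi_ig_i=v. \tag{10}$$
Fix one such $\pi$. There are finitely many possible sets $I$ and vertices $w$. Hence some $\delta\in(0,1]$, depending only on the normals, satisfies $\langle g_i,w\rangle\le1-\delta$ for $i\in I\setminus T$.

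First we bound the increments of $S_n$. Inequality (5), without its last term, holds with any point of $\Omega$ in place of $z$. By Lemma 2.3,
$$d(u_n,\Omega)\le(1-\vartheta)\,d(x_n,\Omega),\qquad\vartheta=\frac{\mu(2-\mu)}{2L_0^2}.$$
Convexity gives $(n+1)\,d(x_{n+1},\Omega)\le\|v\|+(1-\vartheta)\,n\,d(x_n,\Omega)$. Since $r_n\le d(x_n,\Omega)$ and $\|v\|\le B$, it follows that $\limsup nr_n\le B/\vartheta$. By (8), for large $n$,
$$\|S_{n+1}-S_n\|\le\eta:=\Big(2+\frac{2L_0^2}{2-\mu}\Big)B. \tag{11}$$

Next we bring the recursion into the form of Lemma 2.4. Put
$$Y_n=S_n-\frac B\mu w,\qquad\xi_n=\frac{\mu nr_n}B,\qquad g=g_{i_n}.$$
Let $\chi_n=1$ if $i_n\notin T$, and $\chi_n=0$ otherwise. By (8) and $\sum\pi_i=B$,
$$Y_{n+1}-Y_n=v-B\xi_ng=\sum_{i\in T}\pi_i\Big[\min\{\xi_n,1\}(g_i-g)+(1-\xi_n)_+\,g_i\Big]+B(\xi_n-1)_+(-g). \tag{12}$$
Since $x_n\to z$, the constraints outside $I$ hold at $x_n$ for large $n$. For such $n$, if $\xi_n>0$ then $i_n\in I$ and $\langle g,S_n\rangle=nr_n$. Also $\langle g_i,S_n\rangle\le nr_n$ for every $i\in I$. Hence
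$$\langle g_i,Y_n\rangle\le\frac B\mu(\xi_n-1)\quad(i\in T),\qquad\langle g,Y_n\rangle\ge\frac B\mu(\xi_n-1+\delta\chi_n)\quad(\text{if }\xi_n>0). \tag{13}$$
So each of the vectors $g_i-g$, $g_i$, $-g$ that has a positive coefficient in (12) has a nonpositive inner product with $Y_n$. Lemma 2.4 applies to a tail of $\{Y_n\}$ with $\mathcal G=\{g_i-g_j,\ \pm g_i:1\le i,j\le s\}$. Thus $\{S_n\}$ is bounded, which proves (i).

Finally, define
$$\lambda_0=\min\Big\{2,\ \frac{\delta}{\Gamma(2+2L_0^2)}\Big\},$$
which depends only on the normals. If $\lambda\le\lambda_0$, then $\mu\le1$ and (11) gives $\Gamma\eta\le\delta B/(2\mu)$. The summability assertion of Lemma 2.4, with (12) and (13), yields
$$\sum_n|\xi_n-1|\Big(|\xi_n-1|-\frac\delta2\Big)_+<\infty,\qquad\sum_n\min\{\xi_n,1\}\,\chi_n<\infty .$$
The first series forces $\xi_n\ge1/4$ for large $n$. The second then forces $i_n\in T$ for large $n$.

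By (8), the $i$th component of $m_n$ is a nonnegative multiple of $g_i$, and it is $O(1/n)$ for $i\notin T$. By (5), (6) and (i), $Km_n=v+O(1/n)$. Lemma 2.3, applied to the system (10), gives (ii). ∎

For linear equations the results take the following form.

**Corollary 3.1.** *Let $u\ne0$ lie in the span of unit vectors $g_1,\dots,g_s$. Put $B=\min\{\|\pi\|_1:\sum\pi_ig_i=u\}$, and fix $\mu\in(0,2)$. Start from $\pi=0$, and at step $n\ge1$:*

1. *multiply $\pi$ by $1-1/n$ and put $x=u-\sum\pi_ig_i$;*
2. *choose $i$ maximizing $|\langle g_i,x\rangle|$ and add $\mu\langle g_i,x\rangle$ to $\pi_i$.*

*Then $\|\pi\|_1\le2B/(2-\mu)$ after every step, and no smaller factor holds for all systems. If $\mu$ is below a positive threshold depending only on the $g_i$, the distance from $\pi$ to the set of minimizers is $O(1/n)$.*

*Proof.* By (6), this is the standard case with $C_i=g_i^\perp$, $x_1=u$ and $p_i=\pi_ig_i$. Theorems 3.2(ii) and 3.3 give the first assertion.

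For the second, replace each hyperplane by two opposite half-spaces and apply Theorem 3.4. This replacement changes neither $x_n$ nor $B$. Adding the two components of each pair recovers $m_n$ and maps least multipliers to least multipliers. ∎

**Remark 3.2.** The simultaneous method has no comparable guarantee. If all hyperplanes $g_i^\perp$ are used at every step with equal weights, the coefficient vector keeps the form $(\langle g_i,w\rangle)_i$. The only multiplier of this form is the one of least Euclidean norm. For odd $s\ge3$, take $u=g_1=(1,0)$ and $(s-1)/2$ copies of each of $(\varepsilon,\pm\sqrt{1-\varepsilon^2})$, where $\varepsilon=(s-1)^{-1/2}$. Then $B=1$, whereas that multiplier corresponds to $w=(\frac12,0)$ and has $|m|=(1+\sqrt{s-1})/2$.

## 4. Concluding remarks

With nonincreasing stepsizes and regular anchor weights, the anchored selection method also gives dual information, at no extra cost in projections. Its residual sums are bounded exactly when a multiplier exists, and their weak cluster points are multipliers within the sharp factor $4/(4-\lambda)$ of the least norm. Suitably vanishing relaxation parameters remove this factor for general sets. For one family of half-spaces with weights $1/(n+1)$, a small fixed parameter already removes it.

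The threshold obtained from Lemma 2.4 can be very small, and its best value is not determined here. We also do not claim that the whole sequence $\{m_n\}$ converges when $\lambda$ is fixed and the sets are general.
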